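\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{{\cal C}}
\newcommand{\KK}{{\cal K}}
\newcommand{\DD}{{\cal D}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Av}{Av}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\sc\Large When Do Backfitting and Boosting Coincide\\ in Iterative Isotone Regression?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Guyader, J\'egou, N\'emeth and N\'emeth proved that alternating isotonic and antitonic regressions gives the same iterates whether partial or global residuals are refitted. Their argument requires an isotone projection cone. We replace this requirement by a necessary and sufficient condition, valid for every closed convex cone in a Hilbert space, and we solve the condition in three settings. For linearly independent constraints, it is an explicit block structure of the Gram matrix. For smooth or strictly convex cones, it says that the cone contains its dual or has constant width. For isotonic regression on a finite partially ordered set, we list all the orders and weights that satisfy it. Finally, the equality of the two algorithms and their convergence to the Jordan decomposition together characterize isotone projection cones.
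\end{abstract}

\section{Introduction}

Let $y_i=r(t_i)+\varepsilon_i$ be noisy observations, at points $t_1<\dots<t_n$, of a function $r$ of bounded variation. Since $r$ has an increasing and a decreasing part, it is natural to fit $y=(y_1,\dots,y_n)$ by a sum $u+b$, where $u$ and $-b$ belong to the monotone cone
$$\CC^+=\{u\in\R^n:\ u_1\le\dots\le u_n\}.$$
Guyader, J\'egou, N\'emeth and N\'emeth \cite{GJNN} proposed two ways of doing so. Both make sense for any closed convex cone $\CC$ of a real Hilbert space (a \emph{cone}, for short), with metric projection $P_\CC$. Iterative Isotonic Regression (\textsf{I.I.R.}) is a backfitting scheme in the sense of \cite{BHT}. Starting from $\hat b^{(0)}=0$, it computes
\begin{equation}\label{iir}
\hat u^{(k)}=P_{\CC}\big(y-\hat b^{(k-1)}\big),\qquad \hat b^{(k)}=P_{-\CC}\big(y-\hat u^{(k)}\big).
\end{equation}
Iterative Isotonic Bias Reduction (\textsf{I.I.B.R.}) is a boosting scheme in the sense of \cite{BY}. Starting from $\tilde y^{(0)}=0$, it computes
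\begin{equation}\label{iibr}
\tilde u^{(k)}=P_{\CC}\big(y-\tilde y^{(k-1)}\big),\qquad \tilde b^{(k)}=P_{-\CC}\big(y-\tilde y^{(k-1)}-\tilde u^{(k)}\big),
\end{equation}
and $\tilde y^{(k)}=\tilde y^{(k-1)}+\tilde u^{(k)}+\tilde b^{(k)}$. The main result of \cite{GJNN} (Theorem 2 there) is that, for $\CC=\CC^+$,
\begin{equation}\label{equal}
\hat u^{(k)}=\sum_{j=1}^k\tilde u^{(j)}\quad\text{and}\quad \hat b^{(k)}=\sum_{j=1}^k\tilde b^{(j)}\qquad\text{for all $y$ and all $k\ge1$.}
\end{equation}
It is then used to show that $(\hat u^{(k)},\hat b^{(k)})$ converges to the Jordan decomposition of $y$. We call a cone \emph{concordant} if it satisfies (\ref{equal}).

\medskip

The proof in \cite{GJNN} applies to any \emph{isotone projection cone}, that is, any cone such that $v-u\in\CC$ implies $P_\CC v-P_\CC u\in\CC$. Such cones are rare. By a theorem of Isac and N\'emeth \cite{IN}, extended in \cite{GJNN} to cones containing lines, a generating cone of $\R^n$ is of this kind if and only if its dual is generated by linearly independent vectors with pairwise non-positive inner products. N\'emeth and N\'emeth \cite{NN} deduced that chains are the only connected partial orders whose isotonic regression cone qualifies. The later paper \cite{GHJM} proves the consistency of \textsf{I.I.R.}, again for a chain. We know of no work on (\ref{equal}) beyond isotone projection cones, and of no necessary condition for it.

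\medskip

Our purpose is to find the exact range of validity of (\ref{equal}). Theorem \ref{thm:general} shows that a cone is concordant if and only if the square of its residual map preserves the exposed faces of the dual cone. Most of the work lies in solving this condition. Theorem \ref{thm:gram} does so for all cones defined by linearly independent inequalities, which is the class where the Isac--N\'emeth theorem takes place. Theorem \ref{thm:width} does so for smooth cones and for strictly convex cones, where the answer is given by spherical bodies of constant width. Theorem \ref{thm:poset} does so for isotonic regression with arbitrary weights on an arbitrary finite partial order. In each setting there are concordant cones whose projection is not isotone.

\medskip

Section \ref{sec:cones} contains the geometric results. Section \ref{sec:iir} deals with partial orders and with the limit of the algorithms, and Section \ref{sec:disc} with consequences for two other regression problems. The four theorems are proved in the Appendix. All our results concern a fixed data vector: risk bounds and stopping rules are not considered here.

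\section{Concordance of the projections onto a cone}\label{sec:cones}

We write $P=P_\CC$, and denote by $\KK=\{x:\langle x,c\rangle\ge0\ \ \forall c\in\CC\}$ the dual cone. By Moreau's theorem \cite{Mo},
\begin{equation}\label{moreau}
d=Pz\quad\Longleftrightarrow\quad d\in\CC,\quad d-z\in\KK,\quad \langle d-z,d\rangle=0 .
\end{equation}
The \emph{residual map} $Tz=Pz-z$ is positively homogeneous and satisfies $Tz=P_\KK(-z)$, as well as
$$\langle Pz,z\rangle=\|Pz\|^2,\qquad \langle Tz,z\rangle=-\|Tz\|^2,\qquad \|z\|^2=\|Pz\|^2+\|Tz\|^2 .$$

\begin{theorem}\label{thm:general}
For a cone $\CC$ in a real Hilbert space, the following are equivalent.
\begin{enumerate}
\item[(i)] $\CC$ is concordant.
\item[(ii)] $\hat u^{(2)}-\hat u^{(1)}\in\CC$ for every $y$.
\item[(iii)] If $c\in\CC$, $x\in\KK$ and $\langle c,x\rangle=0$, then $\langle c,T^2x\rangle=0$.
\end{enumerate}
\end{theorem}

Condition (ii) asks for isotonicity only on the pairs $(y,\,y-\hat b^{(1)})$, so Theorem \ref{thm:general} contains the result of \cite{GJNN}. Condition (iii) holds if $\KK\subset\CC$, because $T$ then vanishes on $\KK$. It also shows that $\CC$ is concordant if and only if $-\CC$ is, and that an orthogonal sum is concordant if and only if each summand is.

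\medskip

Consider now a cone of the form
\begin{equation}\label{indep}
\CC=\{u:\ \langle a_i,u\rangle\ge0,\ i=1,\dots,m\},\qquad a_1,\dots,a_m\text{ linearly independent,}
\end{equation}
with Gram matrix $M_{ij}=\langle a_i,a_j\rangle$. Submatrices are denoted $M_{AB}$, and inequalities between vectors or matrices are entrywise. Two indices are \emph{adjacent} if $M_{ij}<0$.

\begin{theorem}\label{thm:gram}
The cone (\ref{indep}) is concordant if and only if $\{1,\dots,m\}$ has a partition in which every block $B$ satisfies the following conditions.
\begin{enumerate}
\item[(a)] $M_{ij}\le0$ for all distinct $i,j\in B$, the adjacency graph on $B$ is connected, and $M_{B^cB}M_{BB}^{-1}\ge0$.
\item[(b)] If $|B|\ge3$, then $M_{ij}M_{kl}=M_{ik}M_{jl}$ for all distinct $i,j,k\in B$ and all $l\notin B$.
\item[(c)] If $|B|=2$, then for both labellings $B=\{i,j\}$ the linear system
$$d\ge0,\quad Md\ge0,\quad d_i=1,\quad d_j=0,\quad (Md)_i=0$$
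has no solution.
\end{enumerate}
In that case, the blocks may be taken to be the supports of $Pa_1,\dots,Pa_m$ in the basis $(a_i)$.
\end{theorem}

Concordance can thus be decided with $m$ projections and at most $m$ linear programs. Isotone projection cones are the case where $M_{B^cB}=0$ for every block, and cones containing their dual are the case where all blocks are singletons. The relations in (b) are the tetrad equations of factor analysis. Condition (c) is automatic when $M_{B^cB}\ge0$. For instance, every positive definite matrix $M=\Gamma-vv'$ with $\Gamma$ diagonal gives a concordant cone, whatever the signs of the $v_i$: the blocks are $\{i:v_i>0\}$, $\{i:v_i<0\}$ and singletons.

Negative entries can occur between blocks, and (c) cannot be dropped. To see this, take
$$M=\begin{pmatrix}30&-10&-3&10&0\\-10&30&10&0&0\\-3&10&30&-10&0\\10&0&-10&30&t\\0&0&0&t&30\end{pmatrix},\qquad t\in\{0,3\}.$$
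The blocks $\{1,2\},\{3,4\},\{5\}$ satisfy (a). For $t=0$ they satisfy (c): if $d\ge0$, $d_1=1$, $d_2=0$ and $(Md)_4\ge0$, then $(Md)_1\ge27$; the case $i=3$ is symmetric, and the cases $i=2,4$ are immediate. For $t=3$, the vector $d=(1,0,10,0,30)$ violates (c).

\medskip

We next turn to curved cones. Let $\CC\subset\R^n$, $n\ge3$, be pointed and generating. It is \emph{smooth} if $\KK\cap c^\perp$ is a ray for every non-zero $c\in\partial\CC$, and \emph{strictly convex} if $\CC\cap x^\perp$ is a ray for every non-zero $x\in\partial\KK$. By the Isac--N\'emeth theorem, neither kind of cone has an isotone projection. For a unit vector $x\in\partial\KK$, define the \emph{width} $\omega(x)\in(0,\pi)$ by
$$\cos\omega(x)=\max\{-\langle x,z\rangle:\ z\in\KK,\ \|z\|=1\}.$$
It is the smallest angle of a wedge that contains $\CC$ and has one side in $x^\perp$. This is Lassak's width \cite{La} of the spherical body cut out by $\CC$.

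\begin{theorem}\label{thm:width}
Every cone of constant width is concordant. Conversely, a concordant cone which is smooth or strictly convex either contains its dual or has constant width $\omega<\pi/2$.
\end{theorem}

Circular cones and cones over spherical Reuleaux polygons have constant width; see \cite{La,LM} for these and other examples.

\section{Iterative Isotone Regression}\label{sec:iir}

\subsection{Partially ordered designs}

Let $X$ be a finite partially ordered set with weights $\mu_p>0$. We equip $\R^X$ with $\langle u,v\rangle=\sum_p\mu_pu_pv_p$ and take for $\CC$ the cone of isotone functions, so that $P$ is weighted isotonic regression. The connected components of $X$ give an orthogonal sum, so we may assume that $X$ is connected.

We say that $X$ has \emph{type} $(n_0,\dots,n_h)$ if it is the disjoint union of antichains $A_0,\dots,A_h$ of these sizes, called \emph{levels}, and $p<q$ whenever $p$ is in a lower level than $q$. We then denote by $m_r$ the total weight of $A_r$, with $m_r=0$ for $r\notin\{0,\dots,h\}$.

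\begin{theorem}\label{thm:poset}
On a connected set $X$, the algorithms \textsf{I.I.R.} and \textsf{I.I.B.R.} coincide for all data if and only if one of the following holds.
\begin{enumerate}
\item[(A)] $X$ is a chain.
\item[(B)] Every element which is neither minimal nor maximal is comparable with exactly two other elements.
\item[(C)] $X$ has type $(1,a,1,1)$, $(1,1,a,1)$ or $(1,1,a,1,1)$ with $a\ge2$ and, whenever its level $A_r$ of size $a$ is split into two non-empty parts of weights $\alpha$ and $\beta$,
\begin{equation}\label{weights}
\begin{aligned}
\alpha(\beta+m_{r+2})&\le m_{r+1}(m_{r-1}+m_{r-2}),\\
\beta(\alpha+m_{r-2})&\le m_{r-1}(m_{r+1}+m_{r+2}).
\end{aligned}
\end{equation}
\item[(D)] $X$ has type $(1,2,2,1)$ and, for some $0<\kappa\le\min(m_0/m_3,\,m_3/m_0)$, both elements of $A_1$ have weight $\kappa m_0$ and both elements of $A_2$ have weight $\kappa m_3$.
\end{enumerate}
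\end{theorem}

With unit weights, (\ref{weights}) holds only for the type $(1,1,2,1,1)$, and (D) holds with $\kappa=1$. Moreover, a product of at least two non-trivial chains, other than the $2\times2$ grid, contains a chain of four elements, and also an element incomparable with both members of some comparable pair. It therefore belongs to none of the four families. This gives the following.

\begin{corollary}
With equal weights, the two algorithms coincide exactly on the connected sets (A) and (B) and on the two six-element sets of types $(1,1,2,1,1)$ and $(1,2,2,1)$. They coincide for all weights exactly in cases (A) and (B). On every multivariate grid other than $2\times2$, whatever the weights, they differ for some data.
\end{corollary}

For a small example, take four points with unit weights, ordered by $1<3$, $2<3$ and $3<4$, and let $y=(2,0,0,1)$. Both algorithms start with $\hat u^{(1)}=(1,0,1,1)$ and $\hat b^{(1)}=(1,0,-\frac12,-\frac12)$. Then
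$$\hat u^{(2)}=\left(\tfrac34,0,\tfrac34,\tfrac32\right),\qquad \tilde u^{(1)}+\tilde u^{(2)}=\left(\tfrac56,-\tfrac16,\tfrac56,\tfrac32\right).$$

\subsection{The connection with the Jordan decomposition}

Let $\CC$ be a generating cone of $\R^n$, and write $u\le_\CC v$ for $v-u\in\CC$. The decompositions $y=u+b$ with $u\in\CC$ and $b\in-\CC$ correspond to the points $u$ of $\CC\cap(y+\CC)$. We call one of them a \emph{Jordan decomposition} if $u$ is a least element of this set for $\le_\CC$. For $\CC^+$, this is the decomposition of minimal variation found as the limit in \cite{GJNN}. While isotonicity is not needed for (\ref{equal}), it is needed to have both conclusions of that paper.

\begin{proposition}
A generating cone of $\R^n$ is an isotone projection cone if and only if it is concordant and, for every $y$, the pair $(\hat u^{(k)},\hat b^{(k)})$ converges to a Jordan decomposition of $y$.
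\end{proposition}

\begin{proof}
Suppose that $P$ is isotone. Then $\CC$ is concordant. As observed in \cite{GJNN}, $\hat u^{(k)}$ and $y-\hat b^{(k)}$ are alternating projections onto $\CC$ and $y+\CC$. Alternating projections onto two intersecting closed convex sets of $\R^n$ converge to a common point of these sets \cite{Br}. Let $u\in\CC\cap(y+\CC)$. If $-\hat b^{(k-1)}\le_\CC u-y$, which is true for $k=1$, then $\hat u^{(k)}\le_\CC Pu=u$, and hence $-\hat b^{(k)}=P(\hat u^{(k)}-y)\le_\CC u-y$. So the limit of $\hat u^{(k)}$ is a least element.

Conversely, if every $y$ has a Jordan decomposition, then $\le_\CC$ is a lattice order modulo $\CC\cap(-\CC)$. By Yudin's theorem (see \cite{AT}), a closed pointed cone inducing a lattice order on a finite-dimensional space is generated by a basis. Hence $\CC$ has the form (\ref{indep}). Fix $i$, choose $c$ with $\langle a_i,c\rangle=0$ and $\langle a_j,c\rangle=1$ for $j\ne i$, and put $y=c-a_i$. Choose $u$ with $\langle a_j,u\rangle=\max(\langle a_j,y\rangle,0)$ for all $j$, so that $u\in\CC\cap(y+\CC)$. By (\ref{moreau}) and (\ref{equal}),
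$$c=\hat u^{(1)}\le_\CC\lim_k\hat u^{(k)}\le_\CC u .$$
Thus $1\le\max(1-M_{ij},0)$, that is $M_{ij}\le0$, for $j\neq i$. The characterization recalled in the introduction shows that $P$ is isotone.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem \ref{thm:gram} also settles the univariate problem with correlated errors. If $\varepsilon$ has a positive definite covariance matrix $\Sigma$, generalized least squares projects onto $\CC^+$ for the inner product $u'\Sigma^{-1}v$. The cone then has the form (\ref{indep}), with
$$M_{ij}=\operatorname{Cov}(\varepsilon_{i+1}-\varepsilon_i,\ \varepsilon_{j+1}-\varepsilon_j).$$
Conditions (a)--(c) therefore describe all the covariance structures under which the identity of \cite{GJNN} survives.

\medskip

One may also alternate convex and concave regressions at $n\ge5$ equispaced points. Here $M_{ii}=6$, $M_{i,i+1}=-4$, $M_{i,i+2}=1$, and the other entries above the diagonal vanish. The first two requirements of (a) force the block of $1$ to be $\{1\}$ or $\{1,2\}$, and both violate the third. For this problem, backfitting and boosting are different algorithms, as they are for isotonic regression on a grid.

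\medskip

Theorem \ref{thm:general} applies to every cone, but we have not obtained an explicit list outside the three classes above. General polyhedral cones with dependent constraints are the natural next case.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:general}}

Fix $y$ and, for $j\ge0$, put
$$x_j=T^jy,\qquad d_j=Px_j=x_j+x_{j+1},\qquad s_j=d_j+s_{j-2},$$
with $s_{-1}=s_{-2}=0$. Since $P_{-\CC}z=-P(-z)$, induction in (\ref{iibr}) gives $\tilde u^{(k)}=d_{2k-2}$, $\tilde b^{(k)}=-d_{2k-1}$ and $y-\tilde y^{(k)}=x_{2k}$. Likewise, (\ref{iir}) gives $\hat u^{(k)}=t_{2k-2}$ and $\hat b^{(k)}=-t_{2k-1}$, where $t_{-1}=0$ and $t_j=P(t_{j-1}+(-1)^jy)$. So (\ref{equal}) means that $t_j=s_j$ for all $j$.

By telescoping, $s_j-s_{j-1}=x_{j+1}+(-1)^jy$. If $t_{j-1}=s_{j-1}$, we therefore have $t_j=P(s_j-x_{j+1})$. As $s_j\in\CC$ and $x_{j+1}\in\KK$, (\ref{moreau}) then yields
\begin{equation}\label{step}
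t_j=s_j\quad\Longleftrightarrow\quad\langle s_j,x_{j+1}\rangle=0 .
\end{equation}
Since $\langle d_j,x_{j+1}\rangle=0$, we always have $t_0=s_0$ and $t_1=s_1$.

Clearly (i) implies (ii). Assume (ii), let $c,x$ be as in (iii), and take $y=c-x$. Then $t_0=c$, $x_1=x$ and $t_2=P(c+x_2)$. By (ii), $t_2$ lies in the subset $c+\CC$ of $\CC$, so it is also the projection of $c+x_2$ onto $c+\CC$. Hence $t_2=c+d_2=s_2$, and (\ref{step}) gives $\langle c,T^2x\rangle=\langle s_2,x_3\rangle=0$.

Finally, assume (iii). Starting from $\langle d_i,x_{i+1}\rangle=0$, we get $\langle d_i,x_{i+1+2l}\rangle=0$ for all $l\ge0$. Thus $\langle s_j,x_{j+1}\rangle=0$ for all $j$, and (i) follows from (\ref{step}) by induction.

\subsection{Proof of Theorem \ref{thm:gram}}

We identify $\sum_ix_ia_i$ with $(x_1,\dots,x_m)$. Then $\KK=\R_+^m$ and $\langle x,z\rangle=x'Mz$. Put
$$\DD=\CC\cap\KK=\{d:\ d\ge0,\ Md\ge0\}.$$
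By (\ref{moreau}), for $x\ge0$ the vector $s=Tx$ is characterized by
\begin{equation}\label{lcp}
s\ge0,\qquad x+s\in\DD,\qquad s_j\,(M(x+s))_j=0\quad\text{for all }j.
\end{equation}
As $c$ ranges over $\CC$, the numbers $\langle c,a_i\rangle$ take arbitrary non-negative values. By Theorem \ref{thm:general}, concordance is therefore equivalent to
\begin{equation}\label{supp}
\supp T^2x\subset\supp x\qquad\text{for all }x\ge0 .
\end{equation}

\paragraph{Necessity of (a) and (c).}
Assume (\ref{supp}). Let $d\in\DD$ satisfy $d_j>0$ and $(Md)_j=0$. By (\ref{lcp}), $T(d-d_ja_j)=d_ja_j$, so $\supp Ta_j\subset\supp d$. Writing
$$w^j=Pa_j=a_j+Ta_j\in\DD,\qquad B_j=\supp w^j\ni j,$$
we have shown that
\begin{equation}\label{key}
d\in\DD,\quad d_j>0,\quad (Md)_j=0\quad\Longrightarrow\quad B_j\subset\supp d .
\end{equation}
We have $(Mw^i)_i=\|w^i\|^2>0$, and $(Mw^i)_j=0$ for $j\in B_i\setminus\{i\}$. For such a $j$, (\ref{key}) gives $B_j\subset B_i$. Furthermore,
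$$w^j_i\,(Mw^i)_i=\langle w^j,w^i\rangle\ge w^i_j\,(Mw^j)_j>0 .$$
So $i\in B_j$, and hence $B_i\subset B_j$ as well. The sets $B_i$ therefore form a partition, and (c) follows from (\ref{key}).

Let $B$ be a block and $i\in B$. By (\ref{supp}), $T^2a_i=\lambda a_i$, and $\lambda<1$ because $\|T^2a_i\|\le\|Ta_i\|<\|a_i\|$. The vector $P(Ta_i)=w^i-(1-\lambda)a_i$ lies in $\CC$, which gives $M_{ji}\le0$ for $j\in B\setminus\{i\}$. The restriction of $w^i$ to $B$ is a positive multiple of column $i$ of $M_{BB}^{-1}$. This inverse thus has positive entries, so the graph on $B$ is connected. The inequalities $Mw^i\ge0$ give $M_{B^cB}M_{BB}^{-1}\ge0$. This proves (a).

\paragraph{Necessity of (b).}
Let $|B|\ge3$ and $O=B^c$. Let $N$ be the set of $j\in B$ whose row $M_{jO}$ vanishes. We may assume that $N\ne B$. The vectors $w^l$, $l\in O$, form a basis of $\R^O$, so
$$Z=\Big\{\sum_{l\in O}t_lw^l:\ t_l>0\Big\}$$
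is open in $\R^O$. Each $z\in Z$ is non-negative, and $Mz$ vanishes on $N$ and is positive elsewhere.

\smallskip
\emph{Case $N\ne\emptyset$.} If $x\ge0$ is supported in $B$ and $(Mx)_N\ge0$, then $x+tz\in\DD$ for $z\in Z$ and large $t$. By (\ref{key}), such an $x$ is positive on all of $B$ as soon as $x_j>0=(Mx)_j$ for some $j\in N$. We apply this twice. Recall that a positive definite matrix with non-positive off-diagonal entries, such as $M_{NN}$, has a non-negative inverse \cite{BP}.

First choose $k\in B\setminus N$ adjacent to an element of $N$. Take $x_k=1$, $x_N=-M_{NN}^{-1}M_{Nk}\neq0$, and $x=0$ elsewhere. We obtain $B=N\cup\{k\}$. Next suppose that $i,j\in N$ are adjacent, and let $x$ be column $i$ of $M_{NN}^{-1}$, extended by zero. Then $(Mx)_j=0$ and $M_{jj}x_j\ge-M_{ji}x_i>0$, although $x_k=0$. This is a contradiction. So $M_{NN}$ is diagonal, and every product in (b) has a zero factor.

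\smallskip
\emph{Case $N=\emptyset$.} Fix $i\in B$ and put $B'=B\setminus\{i\}$. Let $v$ be the projection of $a_i$ onto the larger cone $\{u:\langle a_l,u\rangle\ge0,\ l\in O\}$. Then $v-a_i$ is non-negative and supported in $O$, $(Mv)_O\ge0$, and $(Mv)_i=\|v\|^2>0$. Also $v\notin\CC$, since otherwise $v=w^i$, whose support is $B$.

Given $z\in Z$, let $t>0$ be the least number with $M(v+tz)\ge0$. The zero set $J$ of $M(v+tz)$ is a non-empty subset of $B'$. For $\tau<t$ close to $t$, the vector $x=v+\tau z\ge0$ is not in $\CC$, and $MPx$ is positive outside $J$ by continuity of $P$. Hence $Tx$ is non-zero and supported in $J$. By (\ref{key}), $Px=x+Tx$ is positive on $B$. Since $x$ vanishes on $B'$, this forces $J=B'$.

Thus $M_{B'O}z_O$ is a multiple of $(Mv)_{B'}$ for every $z\in Z$. As $Z$ is open, so is every column of $M_{B'O}$, and so is $M_{B'i}=(Mv)_{B'}-M_{B'O}v_O$. The matrix $M_{B',\,O\cup\{i\}}$ has therefore rank one, and its $2\times2$ minors give (b).

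\paragraph{Sufficiency.}
Assume (a)--(c), and fix a block $B$, with $O=B^c$. If $(Md)_B=0$, then $d_B=-M_{BB}^{-1}M_{BO}d_O$. So (a) gives
\begin{equation}\label{notall}
d\in\DD,\quad(Md)_B=0\quad\Longrightarrow\quad d_B=0 .
\end{equation}
For $x\ge0$, put $s=Tx$, $\tilde s=Ts$, $d=x+s$ and $\tilde d=s+\tilde s$. Let $j\in B$ satisfy $x_j=0$. We must show that $\tilde s_j=0$. By (\ref{lcp}) and (\ref{notall}), neither $s$ nor $\tilde s$ is positive on the whole of $B$. This settles the case $|B|=1$.

\smallskip
\emph{Case $B=\{i,j\}$.} If $s_i>0$, then $d_i>0=(Md)_i$, so (c) gives $s_j=d_j>0$, which we have just excluded. Hence $x_j=0$ implies $s_i=0$. The same implication, applied to $s$ with $i$ and $j$ exchanged, gives $\tilde s_j=0$.

\smallskip
\emph{Case $|B|\ge3$ and $M_{BO}=0$.} This is the classical maximum principle. Let $\delta=(\tilde d-d)_B=(\tilde s-x)_B$, with positive part $\delta_+$. If $\delta_i>0$, then $(M\tilde d)_i=0$, so $(M_{BB}\delta)_i\le0$. Therefore $0\ge\delta_+'M_{BB}\delta\ge\delta_+'M_{BB}\delta_+$, and $\tilde s\le x$ on $B$.

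\smallskip
\emph{Case $|B|\ge3$ and $M_{BO}\ne0$.} We claim that there are numbers $h_i>0$, $i\in B$, such that
\begin{equation}\label{ratio}
z\in\DD,\quad i\in B,\quad(Mz)_i=0\quad\Longrightarrow\quad \frac{z_i}{h_i}=\min_{k\in B}\frac{z_k}{h_k}.
\end{equation}
Let $g$ be a non-zero column of $M_{BO}$. By (b), $M_{pi}g_k=M_{pk}g_i$ for distinct $p,i,k\in B$.

Suppose that $g$ has a zero entry. Whenever $g_i=0\ne g_k$, the only possible neighbour of $i$ in $B$ is $k$. By connectedness, $g$ has a single non-zero entry $g_k$, and the graph on $B$ is a star with centre $k$.

Suppose instead that $g$ has no zero entry. Then $M_{pi}/(g_pg_i)$ takes the same value for all pairs $p\ne i$, and this value is non-zero by connectedness. So the graph is complete and all products $g_pg_i$ have the same sign. As $|B|\ge3$, $g$ has constant sign. Hence $M_{pi}=-v_pv_i$ for a positive vector $v$ proportional to $g$. This vector does not depend on $g$, since $v_i^2=-M_{ip}M_{ik}/M_{pk}$.

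A graph on three or more vertices is not both a star and complete, and such a star has only one centre. So all non-zero columns fall under the same alternative, with the same $k$ or the same $v$. For a star, take $h_k=1$ and $h_i=-M_{ik}/M_{ii}$ for $i\neq k$. Then
$$(Mz)_i=M_{ii}h_i\,(z_i/h_i-z_k/h_k),\qquad i\in B\setminus\{k\}.$$
For a complete graph, write $M_{il}=v_i\gamma_l$ for $l\in O$, and take $h_i=v_i/(M_{ii}+v_i^2)$. Then
$$(Mz)_i=v_i\Big(\frac{z_i}{h_i}-\sum_{k\in B}v_kz_k+\sum_{l\in O}\gamma_lz_l\Big),\qquad i\in B.$$
In both situations, (\ref{ratio}) follows from $Mz\ge0$.

Now let $\lambda=\min_Bd_i/h_i$ and $\tilde\lambda=\min_B\tilde d_i/h_i$. For $i\in B$, either $s_i=0$, or $s_i\le d_i=\lambda h_i$ by (\ref{ratio}). So $s\le\lambda h$ on $B$. If $\tilde s_j>0$, then (\ref{ratio}) gives
$$\tilde\lambda h_j=\tilde d_j>s_j=d_j\ge\lambda h_j .$$
Then $\tilde s=\tilde d-s\ge(\tilde\lambda-\lambda)h$ is positive on the whole of $B$, which is excluded. This proves (\ref{supp}).

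\subsection{Proof of Theorem \ref{thm:width}}

Throughout, $x$ is a unit vector of $\partial\KK$. The norm of $Tx=P_\KK(-x)$ is the maximum of $-\langle x,z\rangle$ over $z\in\KK$ with $\|z\|\le1$. Hence $\|Tx\|=\max(\cos\omega(x),0)$.

Suppose that the width is a constant $\omega$. If $\omega\ge\pi/2$, then $Tx=0$. Otherwise put $\gamma=\cos\omega$ and $s=Tx$. Since $-x\notin\KK$, we have $s\in\partial\KK$, so $\|s\|=\gamma$ and $\|Ts\|=\gamma^2$. The squared distance from $-s$ to $\KK$ is therefore $\gamma^2-\gamma^4$. As $\langle s,x\rangle=-\gamma^2$, this equals $\|s+\gamma^2x\|^2$, so $T^2x=\gamma^2x$. In both cases $T^2$ preserves every ray of $\partial\KK$, which gives (iii) of Theorem \ref{thm:general}.

\medskip

Conversely, let $\CC$ be concordant. We first show that $T^2x=\lambda x$ for some $\lambda=\lambda(x)\ge0$. Choose a non-zero $c\in\CC\cap x^\perp$. If $\CC$ is smooth, the claim holds because $T^2x\in\KK\cap c^\perp$.

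Let $\CC$ be strictly convex. We may assume that $Tx\ne0$. Put $x_j=T^jx$ and $d_j=Px_j$. If $j\ge1$ and $x_j\ne0$, then $\langle x_j,x_{j-1}\rangle<0$, so $x_j\notin\CC$ and $x_{j+1}\ne0$. Thus no $x_j$ vanishes. Since $\KK$ is pointed, $P$ does not vanish on $\KK\setminus\{0\}$. So $d_0\neq0$ and, by compactness, $\|Tz\|\le\rho\|z\|$ on $\KK$ for some $\rho<1$. By concordance, $x_{2i}\perp c$ and $x_{2i+1}\perp d_0$ for all $i$. As $d_j\in\CC\cap x_{j+1}^\perp$, strict convexity makes every $d_j$ a multiple of $c$ or of $d_0$. Hence
$$x_j=d_j-d_{j+1}+d_{j+2}-\cdots\in\operatorname{span}(c,d_0).$$
In this space of dimension at most two, $x_0$ and $x_2$ are both orthogonal to $c$. They are therefore proportional, with a non-negative factor since $\KK$ is pointed. The claim is proved.

Next, $\lambda=-\langle Tx,x\rangle$. For $\lambda>0$, this is the orthogonality of $P(Tx)=Tx+\lambda x$ and $T^2x$. For $\lambda=0$, we have $Tx\in\CC$, so $-\|Tx\|^2=\langle Tx,x\rangle\ge0$ and $Tx=0$.

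Let $z$ be another unit vector of $\partial\KK$. From $Tx+\lambda x\in\CC$ we get $\langle Tx,z\rangle\ge-\lambda=\langle Tx,x\rangle$. Since $\|Tz\|$ is the distance from $z$ to $\CC$,
$$\|Tz\|^2\le\|z-Px\|^2=\|z-x-Tx\|^2\le\|z-x\|^2+\|Tx\|^2 .$$
By symmetry, $\big|\,\|Tz\|^2-\|Tx\|^2\big|\le\|z-x\|^2$. So $\|Tx\|$ is constant along rectifiable paths of unit vectors in $\partial\KK$. Any two such vectors are joined by such a path, because they form the radial image of the boundary of a convex body of dimension $n-1\ge2$. If the constant is zero, then $\partial\KK\subset\CC$, and so $\KK\subset\CC$. Otherwise the width is constant and less than $\pi/2$.

\subsection{Proof of Theorem \ref{thm:poset}}

For non-empty $S\subset X$ and $z\in\R^X$, put
$$\mu(S)=\sum_{p\in S}\mu_p,\quad z(S)=\sum_{p\in S}\mu_pz_p,\quad \Av_Sz=\frac{z(S)}{\mu(S)},\quad\chi_S=\frac{\mathbf 1_S}{\mu(S)},$$
and $\chi_p=\chi_{\{p\}}$. We call $z(S)$ the \emph{mass} of $z$ on $S$. We write $\up p=\{q:q\ge p\}$, $\dn p=\{q:q\le p\}$, and $p\lessdot q$ if $q$ covers $p$.

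The cone $\CC$ is generated by the constants and the indicators of upper sets. So $z\in\KK$ if and only if $z(X)=0$ and $z(U)\ge0$ for all upper sets $U$. In particular, a function of total mass zero is in $\KK$ if each point where it is negative lies below each point where it is positive. The word ``dually'' refers to reversing the order and changing all signs.

We use the max-min formulas \cite[Theorem 1.4.4]{RWD}: the isotonic regression of $s$ on a finite ordered set takes at $p$ the value
\begin{equation}\label{minmax}
\max_{W\ni p}\ \min_{S\ni p}\ \Av_{W\cap S}s=\min_{S\ni p}\ \max_{W\ni p}\ \Av_{W\cap S}s,
\end{equation}
where $W$ ranges over upper sets and $S$ over lower sets.

Call $(x,U)$ a \emph{tight pair} if $x\in\KK$, $U$ is a non-empty proper upper set and $x(U)=0$. For such a pair we always write $L=X\setminus U$, $d=Px$ and $s=Tx$. We denote by $\hat s$ the function obtained by isotonic regression of $s$ on $U$ and on $L$ separately.

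\begin{lemma}\label{lem:split}
The cone $\CC$ is concordant if and only if $(T^2x)(U)=0$ for every tight pair. For a given tight pair, this equality holds if and only if $\hat s$ is isotone on $X$.
\end{lemma}

\begin{proof}
The first statement is (iii) of Theorem \ref{thm:general}, written for the generators of $\CC$. If $\hat s$ is isotone, then $\hat s=Ps$, because $\hat s$ is the projection of $s$ onto a cone containing $\CC$. Hence $(Ts)(U)=\hat s(U)-s(U)=0$.

Conversely, let $(Ts)(U)=0$. The upper sets of $U$ are upper sets of $X$, and so are the sets $W\cup U$ with $W$ an upper set of $L$. So the restrictions of $Ts$ to $U$ and $L$ lie in the dual cones of these ordered sets. Their inner products with the restrictions of $Ps$ are non-negative and add up to zero. By (\ref{moreau}), $Ps=\hat s$.
\end{proof}

\paragraph{Necessity.} Assume that $\CC$ is concordant.

\smallskip
\emph{Step 1. A non-maximal element $q$ lies above only one minimal element.}
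Suppose that $p,p'<q$ are distinct minimal elements, and let $l>q$. Put
$$\eta=\mu_l/\mu(\up q),\qquad d=\chi_{\up q}-\chi_p,\qquad s=\eta(\chi_l-\chi_q),\qquad x=d-s .$$
The function $x$ has total mass zero, is supported in $\up p$ and is negative only at $p$, so $x\in\KK$. By (\ref{moreau}), $Tx=s$ and $Ps=\eta(\chi_{\up l}-\chi_{\dn q})$. Thus $x$ vanishes at $p'$, while $T^2x$ does not. This contradicts Lemma \ref{lem:split} for $U=X\setminus\{p'\}$.

\smallskip
\emph{Step 2. If $i<j<k<l$ and $p\lessdot l$, then $p\ge j$.}
Suppose not. We may take $i$ minimal. The set $U=\up p$ contains $l$. It does not contain $k$, since $p\le k<l$ would force $p=k$; hence it contains neither $i$ nor $j$. For small $t>0$, let
$$x=\chi_j-\chi_i+t(\chi_l-\chi_p),$$
so that $(x,U)$ is tight. With $A=\dn p\setminus\{i\}$, the sets $\up j$, $\{i\}$ and $A$ are disjoint, and we have
$$d=(1+t)\chi_{\up j}-\chi_i-t\chi_A,\qquad s=\big[(1+t)\chi_{\up j}-\chi_j-t\chi_l\big]+t\big[\chi_p-\chi_A\big].$$
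Indeed, for small $t$ this $d$ is isotone, and each bracket lies in $\KK$ and is orthogonal to $d$.

Let $\gamma=(1+t)/\mu(\up j)$. The set $\{p,l\}$ is a lower set of $U$, so (\ref{minmax}) gives $\hat s_l\le\max(s_p,s_l)<\gamma$ for small $t$. The set $\up k\setminus U$ is an upper set of $L$ on which $s=\gamma$, so $\hat s_k\ge\gamma$. Since $k<l$, this contradicts Lemma \ref{lem:split}.

\smallskip
\emph{Step 3. Either (B) holds, or $X$ has type $(1,n_1,\dots,n_{h-1},1)$ with $h\ge3$.}
If $X$ has no chain of four elements, Step 1 and its dual give (B). Otherwise take a chain $\bot<j<k<\top$ with $\bot$ minimal and $\top$ maximal. By Step 2, every lower cover of $\top$ lies above $\bot$, and by Step 1 it lies above no other minimal element. Hence $\dn\top\subset\up\bot$, and dually $\up\bot\subset\dn\top$. This set is both upper and lower, so it equals $X$ by connectedness.

Let $\delta(p)$ be the greatest length of a chain from $p$ to $\top$. We show by induction on $\delta(p)$ that $\delta(j)>\delta(p)$ implies $j<p$. This is clear if $p=\top$ or $j=\bot$. Otherwise choose $l\gtrdot p$ with $\delta(l)=\delta(p)-1$, and $k>j$ with $\delta(k)=\delta(p)$. By induction $k<l$, and Step 2 applied to $\bot<j<k<l$ gives $j<p$. The level sets of $\delta$ are the required levels.

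\smallskip
\emph{Step 4. A test.}
Suppose that $1\le r\le h-2$ and that $A_r$ is split into non-empty parts $A'$ and $A''$. Let $U=A'\cup A_{r+1}\cup\dots\cup A_h$. If $(x,U)$ is tight and
\begin{equation}\label{test}
s=f\,(\chi_{A'}-\chi_{A_{r-1}})+g\,(\chi_{A_{r+2}}-\chi_B)
\end{equation}
with $f,g\ge0$ and $\emptyset\ne B\subset A_{r+1}$, then $f\ge g$.

Indeed, suppose that $f<g$, and take $p\in A''$ and $q\in B$. The set $S=A'\cup B$ is a lower set of $U$. If an upper set $W$ of $U$ contains $q$, then $W\cap S$ is either contained in $B$ or contains $B$, and in both cases $s(W\cap S)<0$. So $\hat s_q<0$ by (\ref{minmax}). But $\{p\}$ is an upper set of $L$, so $\hat s_p\ge s_p=0$. This contradicts Lemma \ref{lem:split}.

\smallskip
\emph{Step 5. Position and weights of a level with several elements.}
Keep the notations of Step 4, and put
$$\Lambda=A_0\cup\dots\cup A_{r-1}\cup A',\qquad V=A_{r+2}\cup\dots\cup A_h .$$
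For $0\le\theta\le1$, consider the isotone function
$$d=\begin{cases}\chi_\top-\chi_\Lambda&\text{if }r\le h-3,\\ (1-\theta)\chi_{A_{h-1}\cup A_h}+\theta\chi_{X\setminus\Lambda}-\chi_\Lambda&\text{if }r=h-2.\end{cases}$$
It satisfies $d(V)>0$. We claim that $d(U)\ge0$ implies $d(U)\ge d(V)$.

Define $s$ by (\ref{test}) with $f=d(U)$, $g=d(V)$ and $B=A_{r+1}$, and let $x=d-s$. Then $s\in\KK$, and $s\perp d$ because $d$ is constant on $A_{r-1}\cup A'$ and on $A_{r+1}\cup A_{r+2}$. The function $x$ has mass zero on each of $L$, $U\setminus V$ and $V$. On $L$, it is negative below $A_{r-1}$, constant on $A_{r-1}$ and non-negative on $A''$. On $U\setminus V$, it is negative on $A'$ and constant on $A_{r+1}$. On $V$, it equals $\chi_\top-\chi_{A_{r+2}}$. Each of these three pieces is in $\KK$. So $(x,U)$ is tight and $Tx=s$, and Step 4 proves the claim.

If $r\le h-3$, then $0<d(U)<1=d(V)$, a contradiction. Hence a level with several elements has $r\ge h-2$, and dually $r\le2$. So $X$ is a chain or has one of the types
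$$(1,a,1,1),\qquad(1,1,a,1),\qquad(1,1,a,1,1),\qquad(1,a,b,1),\qquad a,b\ge2 .$$
If $r=h-2$, then $d(U)>0$ for $\theta=0$, and by the claim $d(U)$ vanishes for no $\theta$. Thus the claim applies for $\theta=1$ and gives $d(A'\cup A_{r+1})\ge0$, that is,
\begin{equation}\label{frac}
\frac{\mu(A')}{\mu(\Lambda)}\le\frac{m_{r+1}}{\mu(X\setminus\Lambda)} .
\end{equation}
This is the first inequality of (\ref{weights}), with $\alpha=\mu(A')$ and $\beta=\mu(A'')$. Dually, the second holds if $r=2$. For the type $(1,a,1,1)$ the first inequality implies the second, and for $(1,1,a,1)$ the second implies the first. This gives (C) for the first three types.

\smallskip
\emph{Step 6. The type $(1,a,b,1)$.}
Take non-empty proper subsets $A'\subset A_1$ and $B\subset A_2$, and let $x=\chi_B-\chi_{A'}$. Then $d=\chi_{B\cup\{\top\}}-\chi_{A'\cup\{\bot\}}$, and $s$ has the form (\ref{test}) with $r=1$ and
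$$f=\frac{m_0}{m_0+\mu(A')},\qquad g=\frac{m_3}{m_3+\mu(B)} .$$
Step 4 and its dual give $\mu(A')/m_0=\mu(B)/m_3$. Since this holds for all $A'$ and $B$, we have $a=b=2$, and the weights are $\kappa m_0$ and $\kappa m_3$ for some $\kappa$. Inequality (\ref{frac}) now reads $\kappa m_0\le m_3$, and dually $\kappa m_3\le m_0$. This is (D).

\paragraph{Sufficiency.}
Every $z\in\KK$ can be written $z=\sum_{p\lessdot q}z[p,q]\,(\chi_q-\chi_p)$ with $z[p,q]\ge0$. We fix such a \emph{flow} for each of $x$, $s$ and $Ts$. Then $\mu_pz_p$ is the inflow minus the outflow at $p$, and $z(U)$ is the total flow entering $U$. Since $s\perp d$,
\begin{equation}\label{tie}
s[p,q]>0\quad\Longrightarrow\quad d_p=d_q .
\end{equation}

\emph{Case (B).} The function $d=x+s$ carries the sum of the flows of $x$ and $s$. It is negative at a minimal element with positive outflow, and positive at a maximal element with positive inflow. By (\ref{tie}), $s$ has no flow on a cover joining a minimal to a maximal element, and the same is true of $Ts$.

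Every other cover belongs to a triple $i\lessdot j\lessdot k$, where $i$ is minimal, $k$ is maximal and no other cover involves $j$. Suppose that $x[j,k]=0$ and $s[i,j]>0$. Then $d_j=d_i<0$, so some flow leaves $j$, and $s[j,k]>0$. This gives $d_j=d_k>0$, a contradiction. Hence $x[j,k]=0$ implies $s[i,j]=0$, and dually $x[i,j]=0$ implies $s[j,k]=0$. Applying this to $x$ and then to $s$, we see that $Ts$ has no flow where $x$ has none. So $x(U)=0$ implies $(Ts)(U)=0$.

\medskip

In the other cases, we fix a tight pair and show that $\hat s$ is isotone. We have $x(S)\le0$ for every lower set $S$ of $U$, and $x(W)\ge0$ for every upper set $W$ of $L$. For such sets, therefore,
\begin{equation}\label{avg}
\Av_Ss\ge\Av_Sd,\qquad \Av_Ws\le\Av_Wd .
\end{equation}
With $S$ and $W$ ranging over the same sets, (\ref{minmax}) gives
\begin{equation}\label{bounds}
\hat s_q\ge\min_{S\ni q}\Av_Ss\quad(q\in U),\qquad \hat s_p\le\max_{W\ni p}\Av_Ws\quad(p\in L).
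\end{equation}
Hence $\hat s$ is isotone if $\max_Ld\le\min_Ud$. This is so whenever $U$ is a union of levels, which settles case (A). It remains to treat the sets $U$ that split a level.

\smallskip
\emph{Case (C).} Write $A_{r-1}=\{i\}$ and $A_{r+1}=\{k\}$. Let $A'=A_r\cap U$ and $A''=A_r\cap L$ have weights $\alpha,\beta>0$. By duality, it is enough to show that $\hat s_p\le\hat s_k$ for $p\in A''$. We put $\nu=\Av_{A'\cup\{k\}}d$ and prove that
$$\hat s_p\le\max(\nu,0)\le\hat s_k .$$

The lower sets of $U$ containing $k$ are $A'\cup\{k\}$ and $U$, and $\Av_Ud\ge\nu$. So $\hat s_k\ge\nu$ by (\ref{avg}) and (\ref{bounds}). If no flow of $s$ leaves $k$, then $s(A'\cup\{k\})=s(U)\ge0$, so $\hat s_k\ge0$. Otherwise $d_k=\max d\ge0$ by (\ref{tie}). With $\Lambda$ as in Step 5, we then have
$$0=d(X)\le\mu(\Lambda)\Av_{A'}d+\mu(X\setminus\Lambda)\,d_k .$$
The first inequality of (\ref{weights}), in the form (\ref{frac}), gives $\alpha\Av_{A'}d\ge-\mu_kd_k$, that is, $\nu\ge0$. This proves the bound on $\hat s_k$.

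Multiply the two inequalities (\ref{weights}) by $\mu_i$ and $\alpha$ respectively, and add them. The result is $(\mu_i+\alpha+m_{r-2})(\alpha\beta-\mu_i\mu_k)\le0$, so $\alpha\beta\le\mu_i\mu_k$. If an upper set $W$ of $L$ contains $i$, it follows that
$$\Av_Ws\le\Av_Wd\le\frac{\mu_id_i+\beta d_k}{\mu_i+\beta}\le\frac{\alpha d_i+\mu_kd_k}{\alpha+\mu_k}\le\nu .$$
Any other upper set of $L$ is contained in $A''$. For $q\in A''$, either $s_q\le0$, or some flow enters $q$ and $s_q\le d_q=d_i\le\nu$ by (\ref{avg}) and (\ref{tie}). The bound on $\hat s_p$ now follows from (\ref{bounds}).

\smallskip
\emph{Case (D).} Write $A_1=\{j,j'\}$ and $A_2=\{k,k'\}$. Note that $\kappa\mu_j\le\mu_k$. By duality and symmetry, we may take $L=\{\bot,j'\}$ and $U=\{j,k,k',\top\}$. We may also assume that $d_j<d_{j'}$, since otherwise $\max_Ld\le\min_Ud$. By (\ref{tie}), no flow of $s$ leaves $j$ or enters $j'$. So $s_j\ge0\ge s_{j'}$.

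Let $\nu=\Av_Ls=\Av_Ld\le0$. Then $\hat s_\bot\le\nu$ and $\hat s_{j'}=\max(\nu,s_{j'})$. For a non-empty lower set $S\ne\{j\}$ of $U$,
$$\Av_Ss\ge\Av_Sd\ge\frac{\mu_jd_\bot+\mu_kd_{j'}}{\mu_j+\mu_k}\ge\frac{d_\bot+\kappa d_{j'}}{1+\kappa}=\nu .$$
Since also $s_j\ge\nu$, we get $\hat s\ge\nu$ on $U$. By symmetry between $k$ and $k'$, it only remains to show that $\hat s_k\ge s_{j'}$.

If $s_k\ge0$, then $s\ge0$ on the upper set $\{k,\top\}$, so $\hat s_k\ge0\ge s_{j'}$. Otherwise some flow leaves $k$, and $d_k=d_\top$. As $d_\bot\le d_j$ and $d_{j'}\le d_{k'}$,
$$0=d(X)\le(1+1/\kappa)\,d(\{j,k\})+(\mu_j+\mu_k)\,d_{k'} .$$
Hence
\begin{equation}\label{last}
d(\{j,k\})\ge-\eta\,d_{k'},\qquad\text{where }\ 0<\eta=\frac{\kappa(\mu_j+\mu_k)}{1+\kappa}\le\mu_k .
\end{equation}
By (\ref{bounds}), it suffices to check that $\Av_Ss\ge s_{j'}$ for $S=\{j,k\}$, $\{j,k,k'\}$ and $U$.

If $d_{k'}\le0$, then $d(\{j,k\})\ge0$ by (\ref{last}). For all three sets, (\ref{avg}) then gives
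$$\Av_Ss\ge\Av_Sd\ge d_{k'}\ge d_{j'}\ge s_{j'} .$$
If $d_{k'}>0$, then $s(\{j,k,k'\})\ge d(\{j,k,k'\})\ge0$ by (\ref{last}), and $s(U)\ge0$. All the flow entering $k'$ comes from $j'$, which receives none, so
$$s(\{j,k\})\ge-\mu_{k'}s_{k'}\ge-s[j',k']\ge\mu_{j'}s_{j'}\ge(\mu_j+\mu_k)\,s_{j'} .$$
This completes the proof of Theorem \ref{thm:poset}.

\end{document}
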